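# On the rate of convergence of certainty equivalence control for partially observed Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast certainty equivalence adaptive control can approach the optimal average cost of a finite, partially observed Markov decision process. The hypotheses are those of Hsu and Arapostathis: the filter forgets uniformly, the parameter can be estimated consistently under every policy, and the costs need not be observed. We take the transition matrices to be affine in a parameter that ranges over a cube, and show that some estimator then gives regret $O(T^{1-\beta})$ with $\beta>0$. However, the best exponent that can be guaranteed is the reciprocal of an Ackermann function of the number of states. We construct strictly positive models with one parameter, four actions, six observations and $48n+108$ states in which, for every estimator, the worst-case regret of exact certainty equivalence is at least $\frac1{32}T^{1-1/(2\operatorname{Ack}(n))}$ for all $T\ge2$. Forced exploration achieves $O(nT^{2/3})$ in the same models.

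*Keywords:* Adaptive control; Partial observations; Regret lower bounds; Ackermann function

## 1. Introduction

A certainty equivalence controller inserts the current parameter estimate into the filter and the Bellman equation, and takes the resulting action. For partially observed Markov decision processes (POMDPs), the average-cost optimality of such schemes is studied in [1–3]. Hsu and Arapostathis [1] use two hypotheses: a comparison between the rows of products of transition matrices, and the existence of an estimator that is consistent under every policy. The second seems to make exploration unnecessary. Their conclusion amounts to regret $o(T)$, with no rate. A Lipschitz parameterization may be arbitrarily flat, so we ask for a rate in the case of affine dependence on the parameter.

For this class, $o(T)$ can always be improved to $O(T^{1-\beta})$ by a suitable estimator, but $1/\beta$ has no primitive recursive bound in the number $N$ of states. With one parameter, four actions and $N=48n+108$, the best exponent that can be guaranteed uniformly in the parameter satisfies

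$$2\operatorname{Ack}(n)\le 1/\beta\le \operatorname{Ack}(4N+14),$$

where Ack is the Ackermann function defined in Section 4. The lower bound holds for every estimator, and for optimistic and posterior sampling schemes that plan exactly within the given family. For instance, there is a model with 300 states, whose transition probabilities all lie within a factor 9 of one another, in which all these schemes have worst-case regret at least $T/64$ for $2\le T\le 4^{65535}$. Forced exploration has regret $O(T^{2/3})$ in that model.

Known rates for POMDPs rest on further conditions. Regret of order $T^{2/3}$ [4] and $T^{1/2}$ [5], up to logarithms, and the recent parameter recovery bounds of [6], are obtained under rank hypotheses on the kernels. For affine families of linear-quadratic-Gaussian systems, Liu [7] relates the minimax regret exponent to the order at which information vanishes. It is classical that certainty equivalence may stop learning [8], and that paying for a revealing action leads to the rate $T^{2/3}$ [9]. In those examples some policy fails to identify the parameter, which the hypotheses here exclude. Without control, distinguishability of two hidden Markov chains is decidable in polynomial time [10]. A deterministic analogue of identification under every policy is the pathwise observability of [11].

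Several tools are borrowed. Computing the inverse Ackermann function with counters that may lose their contents is an idea from the theory of lossy and reset machines [12]. Benedikt et al. [13] combined such machines with chains of polynomial ideals to settle the complexity of zeroness for polynomial automata. Ackermannian bounds for such chains are found in [14,15], and the embedding of signed matrices into stochastic ones goes back to [16]. Our difficulty is that the unnormalized filter is linear and cannot test a counter for zero. The new step is to let the *controller* perform the test. The Bellman equation compels it to do so correctly, and by doing so it suppresses almost all information about the parameter.

Sections 2 and 3 set up the model and the adaptive policy. Section 4 contains the construction and an algebraic lemma. The theorems are stated and proved in Section 5.

## 2. The POMDP model

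The state space $\mathcal S$, the observation space $\mathcal Y$ and the action space $\mathbb U$ are finite, with $|\mathcal S|=N$. The parameter space is $\boldsymbol\Theta=[-1,1]^d$. The transition matrices

$$Q_\theta(y,u)_{ij}=\operatorname{Prob}(X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u)$$

are **affine in $\theta$** throughout the paper. We write $\Delta$ for the set of probability row vectors on $\mathcal S$, $\|\cdot\|$ for the $\ell^1$ norm, and $|\cdot|$ for the Euclidean norm on $\boldsymbol\Theta$.

A policy $\pi$ chooses $U_t$ as a function of $Y^t=(Y_1,\dots,Y_t)$. Let $Q^\pi_\theta(y^t)=Q_\theta(y_1,u_0)\cdots Q_\theta(y_t,u_{t-1})$, with the actions prescribed by $\pi$. If $X_0$ has law $p$, then

$$\mathbb P^\pi_{\theta,p}(Y^t=y^t)=\|pQ^\pi_\theta(y^t)\|.$$

We omit $p$ when it equals the given initial law $\psi_0$. The conditional law $\Psi_t$ of $X_t$ satisfies $\Psi_{t+1}=F_\theta(\Psi_t,Y_{t+1},U_t)$, where

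$$F_\theta(\psi,y,u)\triangleq\frac{\psi Q_\theta(y,u)}{\|\psi Q_\theta(y,u)\|}.$$

### 2.1. Regret

The running cost $c(X_t,U_t)$ is not reported to the controller. Put $\tilde c(\psi,u)=\sum_i\psi(i)c(i,u)$, and define the total cost and the regret by

$$J_T(\theta,\pi)\triangleq\mathbb E^\pi_\theta\sum_{t=0}^{T-1}\tilde c(\Psi_t,U_t),\qquad R_T(\theta,\pi)\triangleq J_T(\theta,\pi)-\min_{\pi'}J_T(\theta,\pi').$$

## 3. Adaptive control

An *estimator* is a sequence $\hat\Theta_t$ of $\boldsymbol\Theta$-valued functions of $Y^t$ and the past actions. Under any given policy it is thus $\sigma(Y^t)$-measurable.

### 3.1. Assumptions on the model

The following are the two hypotheses of [1]. The first is stated in a form that is equivalent up to the value of $\varepsilon$.

**Assumption 3.1.** There are $\varepsilon\in(0,1)$ and $\kappa\ge1$ such that, for each $\theta$:

(i) all row sums of all the matrices $Q_\theta(y,u)$ are at least $\varepsilon$;

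(ii) every product $A$ of $\kappa$ of these matrices satisfies $A_{ij}\ge\varepsilon A_{i'j}$ for all $i,i',j$.

**Assumption 3.2.** Some estimator converges to $\theta$ in $\mathbb P^\pi_\theta$-probability, for every $\theta$ and every $\pi$.

Assumption 3.1 implies

$$pQ^\pi_\theta(y^t)\ge\varepsilon\,p'Q^\pi_\theta(y^t),\qquad p,p'\in\Delta,\quad t\ge\kappa. \tag{1}$$

It also implies that the Bellman equation

$$\varrho_\theta+V_\theta(\psi)=\min_{u}\Big\{\tilde c(\psi,u)+\sum_y\|\psi Q_\theta(y,u)\|\,V_\theta\big(F_\theta(\psi,y,u)\big)\Big\} \tag{2}$$

has a solution with $V_\theta$ bounded and concave; see [17] and [1, Theorem 3.1]. For each $\theta$ we fix any such solution and any minimizing selector $\pi^*(\cdot,\theta)$. We use neither uniqueness of $V_\theta$ nor its continuity in $\theta$. Iterating (2) gives

$$\big|\min_\pi J_T(\theta,\pi)-T\varrho_\theta\big|\le\operatorname{osc}V_\theta, \tag{3}$$

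so a policy is average-cost optimal exactly when its regret is $o(T)$.

### 3.2. The adaptive policy

The certainty equivalence policy $\hat\pi$ associated with an estimator is given by

$$U_t=\pi^*(\hat\Psi_t,\hat\Theta_t),\qquad \hat\Psi_{t+1}=F_{\hat\Theta_t}(\hat\Psi_t,Y_{t+1},U_t),\qquad\hat\Psi_0=\psi_0 .$$

In [1] the estimate is held constant over blocks of length $\kappa$. The estimator in our upper bound has this property, and the lower bound holds with or without it.

**Definition 3.1.** The action $U_t$ is *greedy* if there exist $\theta_0,\dots,\theta_t\in\boldsymbol\Theta$ such that $U_t$ attains the minimum in (2) for $\theta_t$, at the belief obtained from $\psi_0$ by applying $F_{\theta_0},\dots,F_{\theta_{t-1}}$ along the actual history. Otherwise it is *forced*. We let $m_T(\pi)$ be the supremum over $\theta$ of the expected number of forced actions before time $T$.

Clearly $m_T(\hat\pi)=0$. The parameters in the definition may be chosen anew at each time. Hence $m_T=0$ also for policies that rerun the filter with the latest estimate, an optimistic parameter or a posterior sample, and then minimize in (2).

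Below, $C$ denotes constants that may depend on the model, but not on time, the parameter or the policy.

**Lemma 3.1.** *Let Assumption 3.1 hold. Then $\operatorname{osc}V_\theta\le2\kappa\|c\|_\infty/\varepsilon$. Moreover, there is $\alpha\in(0,1)$ such that, along any history, the filter $\psi_t$ run with $\theta$ and the filter $\hat\psi_t$ run with $\theta_0,\theta_1,\dots$ satisfy*

$$\|\psi_t-\hat\psi_t\|\le C\sum_{s<t}\alpha^{t-s}|\theta_s-\theta|. \tag{4}$$

**Proof.** The first assertion follows by a standard concavity argument (cf. [17]). Normalize $\inf V_\theta=0$ and extend $V_\theta$ to $\mathbb R^N_+$ by positive homogeneity. The extension is nonnegative and superadditive, hence monotone. Iterate (2) $\kappa$ times, and use at $p$ the policy $\pi$ that is minimizing at $p'$. By (1),

$$V_\theta(p)-V_\theta(p')\le2\kappa\|c\|_\infty+(1-\varepsilon)\sum_{y^\kappa}V_\theta\big(pQ_\theta^\pi(y^\kappa)\big)\le2\kappa\|c\|_\infty+(1-\varepsilon)\operatorname{osc}V_\theta .$$

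Taking the supremum over $p,p'$ gives the bound.

By Assumption 3.1(i), $F_\theta(\psi,y,u)$ is Lipschitz in $(\theta,\psi)$. By [1, Lemma 4.2], the filter map over $j\kappa$ steps with a fixed parameter has Lipschitz constant at most $N\varepsilon^{-1}(1-\varepsilon^2)^{j-1}$. The $j$-step map therefore has Lipschitz constant at most $C\alpha^j$. Replacing $\theta_{t-1},\theta_{t-2},\dots,\theta_0$ by $\theta$, one at a time in this order, gives (4). □

## 4. Counter programs and products of matrices

With $A^{(m)}$ denoting the $m$-fold iterate of $A$, let

$$A_0(m)=m+2,\qquad A_{k+1}(m)=A_k^{(m)}(1),\qquad \operatorname{Ack}(n)\triangleq A_n(2).$$

Thus $A_1(m)=2m+1$, $A_2(m)=2^{m+1}-1$, and $A_3$ is a tower of exponentials. The values of $\operatorname{Ack}(n)$ for $n=0,\dots,4$ are $4,5,7,15,65535$. This version of Ackermann's function eventually exceeds every primitive recursive function.

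For $m\ge1$, the number $A_k(m)$ is strictly increasing in $m$, nondecreasing in $k$, and at least $m+2$. Also $A_k(1)=3$. From $A_{k+1}(m)=A_k(A_{k+1}(m-1))$ we obtain

$$A_k(m+2)\le\operatorname{Ack}(k+m),\qquad \operatorname{Ack}(n+1)=A_{n-1}(\operatorname{Ack}(n))\quad(n\ge1). \tag{5}$$

### 4.1. Counter programs

**Definition 4.1.** A *program* of dimension $D\ge3$ over a finite alphabet $\Sigma$ consists of a row vector $x(\emptyset)\in\mathbb Z^D$ and integer $D\times D$ matrices $M_a$, $a\in\Sigma$. For words $w$ put $x(wa)=x(w)M_a$. We call $g(w)=x_2(w)$ the *guard* and $f(w)=x_3(w)$ the *output*. A word is *legal* if $g\ge1$ on all its prefixes, including itself. We require that

$$x_1(w)=1\ \text{ for all }w,\qquad g(\emptyset)=1,\qquad g(wa)\ge0\ \text{ for all legal }w\text{ and all }a. \tag{6}$$

A legal word with $f(w)\ne0$ is *accepted*. We denote by $\ell$ the least odd length of an accepted word, with $\ell=\infty$ if there is none.

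**Lemma 4.1.** *For each $n\ge1$ there is a program with $|\Sigma|=4$, $D=4n+9$ and all entries in $\{-1,0,1\}$, for which $\operatorname{Ack}(n)\le\ell<\infty$.*

**Proof.** Take a stack of counters $r=(r_1,\dots,r_{n+1})$, initially $(1,0,\dots,0)$, with guard $g=r_1$. There are four letters:

- $\mathsf{dec}$ subtracts one from $r_1$;
- $\mathsf{inc}$ adds one to $r_2$;
- $\mathsf{push}$ replaces $r$ by $(r_1,0,r_2,\dots,r_n)$;
- $\mathsf{pop}$ replaces $r$ by $(r_2,\dots,r_{n+1},0)$.

These maps are linear in $(1,r)$. After a legal word and one further letter all counters are nonnegative, so (6) holds.

Define the regular expressions

$$E_0=\mathsf{dec}\ \mathsf{dec},\qquad E_{k+1}=\mathsf{push}\,(E_k\,\mathsf{inc})^*\,\mathsf{pop},\qquad E=\mathsf{push}\ \mathsf{inc}^*\,\mathsf{pop}\ E_n\,\mathsf{dec}.$$

The expression $E$ has $3n+6$ occurrences of letters. Its position automaton has one state for each occurrence and an initial state, and only the last occurrence is accepting. The numbers of paths labelled $w$ from the initial state to the various states evolve by $0$–$1$ matrices. Adjoin these $3n+7$ coordinates to $(1,r)$, and let $f$ be that of the accepting state. Then $D=4n+9$, and $f(w)\ne0$ exactly when $w\in E$.

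Let $0\le k\le n$. Consider a stack with $r_1=m\ge1$ whose last $k$ entries vanish. We claim:

(a) a word of $E_k$ that keeps $r_1\ge1$ restores $r_2,\dots,r_{n+1}$ and ends with $r_1=m'$, where $A_k(m')\le m$;

(b) if $m=A_k(m')$ with $m'\ge1$, then some such word ends with $r_1=m'$.

Both are clear for $k=0$. Suppose they hold for some $k<n$, and consider $E_{k+1}$. After $\mathsf{push}$, the second counter is zero, and so are the last $k$ counters, which do not include the second. The $j$th pass through $E_k\,\mathsf{inc}$ raises the second counter by one. It changes the first from $m_{j-1}$ to some $m_j\ge1$ with $A_k(m_j)\le m_{j-1}$, where $m_0=m$. After $m'$ passes, $\mathsf{pop}$ leaves the stack $(m',r_2,\dots,r_{n+1})$, and

$$m\ge A_k^{(m')}(1)=A_{k+1}(m').$$

This proves (a). For (b), choose the passes so that $m_j=A_k^{(m'-j)}(1)$.

The prefix $\mathsf{push}\ \mathsf{inc}^m\,\mathsf{pop}$ produces the stack $(m,0,\dots,0)$. In an accepted word the factor in $E_n$ must end with $r_1\ge2$, because of the final $\mathsf{dec}$. By (a), $m\ge\operatorname{Ack}(n)$. By (b), there is an accepted word with $m=\operatorname{Ack}(n)$. The four stack operations preserve the coordinatewise order, so this word is still accepted if $m$ is increased by one. One of these two words has odd length. □

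### 4.2. The model associated with a program

The observations will spell out random words, separated by signs $\pm1$. The belief will carry three copies of $x(w)$. The first makes it optimal to *object* precisely when the guard is not positive. The second reveals $\theta$ if an objection is unfounded. The third reveals $\theta^{|w|}$ if the output is nonzero. An objection erases the last two copies.

Let $K\ge1$ bound the absolute values of the entries of $x(\emptyset)$ and the $M_a$. Put $N=12D$, $\lambda=1/(KN)$, and

$$\mathcal S=\{1,\dots,3D\}\times\{\pm1\}^2,\qquad\mathcal Y=\Sigma\sqcup\{\pm1\},\qquad\mathbb U=\{0,1\}\times\{\pm1\}.$$

An action is written $u=(o,\gamma)$, and $o=1$ is an objection. For a state $s=(j,\sigma,\xi)$ let $\phi(s)=\sigma e_j\in\mathbb R^{3D}$. Let $z(\psi)$ and $\bar\xi(\psi)$ be the means of $\phi$ and $\xi$ under $\psi$. We split vectors in $\mathbb R^{3D}$ into three blocks of length $D$, writing $z=(z^1,z^2,z^3)$.

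For $\|z\|_\infty\le1/N$ define

$$\mu_{\theta,z}(j,\sigma,\xi)\triangleq\frac1N\Big(1+3D\sigma z_j+\frac{\xi\theta}4\Big).$$

This is a probability vector with entries in $[\frac1{2N},\frac3{2N}]$. Under it, $\phi$ has mean $z$ and $\xi$ has mean $\theta/4$. Set

$$B_\theta(a,o)=\lambda\operatorname{diag}\big(M_a,\ (1-o)M_a,\ (1-o)\theta M_a\big),$$

$$z^\circ_\theta=\lambda\big(x(\emptyset),\ \theta x(\emptyset),\ x(\emptyset)\big),\qquad h_o(z)=\tfrac12\big(o\,z^2_2+(1-o)z^3_3\big).$$

For $a\in\Sigma$ and $b=\pm1$, the rows of the transition matrices are

$$Q_\theta(a,u)_{s\cdot}=\frac{\mu_{\theta,\,\phi(s)B_\theta(a,o)}}{|\mathcal Y|},\qquad Q_\theta(b,u)_{s\cdot}=\frac{1+b\,h_o(\phi(s))}{|\mathcal Y|}\,\mu_{\theta,z^\circ_\theta}.$$

The initial law is uniform, and the cost is

$$c(s,u)=o\big(\phi^1_2(s)-\tfrac12\phi^1_1(s)\big)+\mathbf 1\{\gamma\ne\xi\}.$$

The matrices are affine in $\theta$, their sum over $\mathcal Y$ is stochastic, and their entries lie in $[\frac1{4N|\mathcal Y|},\frac9{4N|\mathcal Y|}]$. Assumption 3.1 holds with $\kappa=1$ and $\varepsilon=\min\{\frac19,\frac1{2|\mathcal Y|}\}$. Since $\mu_{\theta,z}$ is affine in $z$,

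$$\psi Q_\theta(a,u)=\frac{\mu_{\theta,\,z(\psi)B_\theta(a,o)}}{|\mathcal Y|},\qquad\psi Q_\theta(b,u)=\frac{1+b\,h_o(z(\psi))}{|\mathcal Y|}\,\mu_{\theta,z_\theta^\circ}, \tag{7}$$

$$\tilde c(\psi,u)=o\big(z^1_2(\psi)-\tfrac12z^1_1(\psi)\big)+\tfrac12\big(1-\gamma\bar\xi(\psi)\big). \tag{8}$$

A *round* starts at each time at which a sign is observed, and lasts until the next one starts. At a time $t$ in a round, let $w=w_t$ be the word observed since its start. Let $\chi_t=1$ if no objection was made in this round before time $t$, and $\chi_t=0$ otherwise. By (7),

$$z(\Psi_t)=\lambda^{|w|+1}\big(x(w),\ \chi_t\theta\,x(w),\ \chi_t\theta^{|w|}x(w)\big). \tag{9}$$

Given the past, $Y_{t+1}$ equals each letter with probability $1/|\mathcal Y|$. It equals the sign $b$ with probability $(1+b\eta_t(\theta))/|\mathcal Y|$, where

$$\eta_t(\theta)=\tfrac12\chi_t\lambda^{|w|+1}\big(o_t\,\theta\,g(w)+(1-o_t)\,\theta^{|w|}f(w)\big). \tag{10}$$

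These formulas hold for any initial law. For the uniform initial law, $z(\Psi_t)=0$ and $\eta_t=0$ before the first round. Since $\|x(w)\|_\infty\le K(KD)^{|w|}$, we also have

$$\lambda^{|w|+1}\|x(w)\|_\infty\le1/N\le1/36. \tag{11}$$

**Lemma 4.2.** *For every bounded solution of (2), the minimizers in (2) are those of $\tilde c(\psi,\cdot)$. Within a round, an action is greedy if and only if*

$$o_t=\mathbf 1\{g(w_t)\le0\}. \tag{12}$$

*Before the first round every action is greedy. If all actions of the current round up to and including time $t$ are greedy, then either $\eta_t\equiv0$, or $w_t$ is accepted and $o_t=0$.*

**Proof.** Let $\omega$ be the supremum of $|V_\theta(\psi)-V_\theta(\psi')|$ over pairs of beliefs with the same value of $(z^1,\bar\xi)$. For such a pair and a common action, the running costs agree by (8). By (7), the signs contribute $2V_\theta(\mu_{\theta,z^\circ_\theta})/|\mathcal Y|$ to (2) in both cases, and each letter leads to another such pair. Hence $\omega\le\omega|\Sigma|/|\mathcal Y|$, so $\omega=0$.

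After the letter $a$, the value of $(z^1,\bar\xi)$ is $(\lambda z^1M_a,\theta/4)$, whatever the action. The sum in (2) is therefore independent of $u$, which proves the first assertion.

The first block in (9) is unchanged if the filter is run with arbitrary parameter values. So the coefficient of $o$ in (8) is $\lambda^{|w|+1}(g(w)-\frac12)$ within a round, and zero before the first round. Either value of $\gamma$ is minimizing when the parameters used are zero. This identifies the greedy actions.

Finally, suppose that (12) has held throughout the round. If $\chi_t=0$, then $\eta_t\equiv0$. If $\chi_t=1$, all proper prefixes of $w_t$ are legal, so $g(w_t)\ge0$ by (6). When $g(w_t)=0$ we have $o_t=1$, and (10) vanishes. Otherwise $w_t$ is legal and $o_t=0$, so (10) vanishes unless $f(w_t)\ne0$. □

**Definition 4.2.** A model is *separated* if the observation process has different laws under $\mathbb P^\pi_{\theta,p}$ and $\mathbb P^\pi_{\theta',p'}$, for every policy $\pi$, all $p,p'\in\Delta$ and all $\theta\ne\theta'$.

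**Lemma 4.3.** *The model associated with a program is separated if and only if $\ell<\infty$.*

**Proof.** If $\ell=\infty$, take a policy obeying (12). By Lemma 4.2, $\eta_t$ is always an even function of $\theta$. Thus $\theta$ and $-\theta$ give the same law.

If $\ell<\infty$, let $w$ be an accepted word of length $\ell$, and let $\pi$ be any policy. Follow the observation sequence consisting of $+1$ and then $w$. Stop at the first prefix of $w$ at which $\pi$ objects, or at $w$ if there is none. This history has positive probability for all $\theta$ and $p$. By (10), $\eta_t(\theta)$ is then a fixed nonzero multiple of $\theta$ or of $\theta^\ell$. Both functions are injective, so the conditional law of the next observation determines $\theta$. □

### 4.3. Separation in bounded time

We now return to a general affine model.

**Lemma 4.4.** *In a separated model, the laws in Definition 4.2 already differ on the first*

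$$H\triangleq\operatorname{Ack}(4N+4d+|\mathbb U|+5)$$

*observations.*

**Proof.** Let $Z_n$ be the set of $(v,v',\theta,\theta')\in\mathbb R^{2N}\times\boldsymbol\Theta^2$ for which some policy satisfies

$$vQ^\pi_\theta(y^n)\mathbf 1=v'Q^\pi_{\theta'}(y^n)\mathbf 1\quad\text{for all }y^n.$$

Summing over the last observation shows that $Z_{n+1}\subset Z_n$. A point belongs to $Z_{n+1}$ exactly when, for some $u$, all its successors $(vQ_\theta(y,u),v'Q_{\theta'}(y,u),\theta,\theta')$, $y\in\mathcal Y$, belong to $Z_n$. Thus $Z_n$ is the zero set in $\mathbb R^{2N}\times\boldsymbol\Theta^2$ of the nonnegative polynomial $P_n$ defined by

$$P_0=(v\mathbf 1-v'\mathbf 1)^2,\qquad P_{n+1}=\prod_u\sum_yP_n\big(vQ_\theta(y,u),v'Q_{\theta'}(y,u),\theta,\theta'\big).$$

It has $k=2N+2d$ variables and degree at most $\Phi(n)\triangleq2(2|\mathbb U|)^n$.

By Hilbert's basis theorem there is a least $n_0$ with $Z_{n_0+1}=Z_{n_0}$. At every point of $Z_{n_0}$, some action keeps all successors in $Z_{n_0}$. Choosing such actions repeatedly gives one policy for which the defining equalities hold for all $n$. It therefore suffices to prove $n_0\le H$. We use the method of [14,15].

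For $n\le n_0$, the polynomial $P_n$ is not in the ideal $I_{n-1}=(P_0,\dots,P_{n-1})$, where $I_{-1}=0$. Indeed, $P_0\neq 0$, and for $n\ge1$ it does not vanish on all of $Z_{n-1}$. Choose an element of $P_n+I_{n-1}$ with least leading monomial in the graded lexicographic order, and let $\nu_n\in\mathbb Z_+^k$ be the exponent of that monomial. Then $\|\nu_n\|\le\Phi(n)$. Moreover, $\nu_n$ does not dominate any earlier $\nu_m$ coordinatewise. If it did, we could lower the leading monomial by subtracting a multiple of the element chosen at step $m$.

A *flat* is a subset of $\mathbb Z_+^k$ obtained by fixing some coordinates. Its dimension is the number of free coordinates. We maintain a list of flats that covers all vectors dominating none of the exponents seen so far, starting from $\mathbb Z^k_+$. At step $n$, remove a flat containing $\nu_n$. Add the flats obtained from it by fixing one free coordinate $i$ at a value below $\nu_n(i)$. This preserves the covering property, and adds at most $\Phi(n)$ flats, each of dimension one less. Before step $t$ the list has at most $1+\sum_{n<t}\Phi(n)\le\Phi(t)$ members.

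Let $G_j(t)-1$ be the least $n\ge t$ such that either $n>n_0$, or step $n$ removes a flat of dimension at least $j$. Then $G_0(t)=t+1$. From step $t$ until a flat of dimension greater than $j$ is removed, no flat of dimension $j$ is created, so at most $\Phi(t)$ of them are removed. Consequently

$$G_{j+1}(t)\le G_j^{(\Phi(t)+1)}(t).$$

We claim that $G_j(t)\le A_{2j+1}(t)$ for all $t\ge|\mathbb U|+4$. This is clear for $j=0$. For such $t$ we have $\Phi(t)+t+1\le3(2t)^t\le A_3(t-1)$. If the claim holds for $j$, then, with $i=2j+1$,

$$G_{j+1}(t)\le A_i^{(\Phi(t)+1)}(t)\le A_{i+1}(\Phi(t)+t+1)\le A_{i+1}\big(A_{i+2}(t-1)\big)=A_{i+2}(t).$$

This proves the claim. No flat has dimension $k+1$, so by (5),

$$n_0<G_{k+1}(|\mathbb U|+4)\le A_{2k+3}(|\mathbb U|+4)\le H.\qquad\square$$

## 5. Main results

We first show that a polynomial rate is always available. We use the effective Łojasiewicz inequality [18, Theorem 1] in the following special case. Let $P,\tilde P$ be polynomials of degree at most $e\ge2$ on a compact polytope in $\mathbb R^k$, with $\tilde P=0$ wherever $P=0$. Then $|\tilde P|^L\le C|P|$ on the polytope, for some $C$ and $L=(8e)^{2(k+7)}$.

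**Theorem 5.1.** *Consider an affine model satisfying Assumption 3.1, and put*

$$\beta=1/\operatorname{Ack}(4N+4d+|\mathbb U|+6).$$

*Assumption 3.2 holds if and only if the model is separated. In that case there is an estimator, constant over blocks of length $\kappa$, such that for all $T\ge1$,*

$$\sup_{\theta,\pi}\mathbb E^\pi_\theta|\hat\Theta_T-\theta|\le CT^{-\beta},\qquad\sup_\theta R_T(\theta,\hat\pi)\le CT^{1-\beta}.$$

**Proof.** Suppose that $(\theta,p)$ and $(\theta',p')$ give the same observation law under $\pi$, with $\theta\ne\theta'$. Applying (1) twice gives $\mathbb P^\pi_\theta(Y^t=y^t)\ge\varepsilon^2\,\mathbb P^\pi_{\theta'}(Y^t=y^t)$ for $t\ge\kappa$. No estimator can then be consistent at both parameters. Thus Assumption 3.2 implies separation. It remains to prove the two bounds for a separated model, since the first implies Assumption 3.2.

For each of the finitely many $H$-step policies, the polynomial

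$$W^\pi(p,p',\theta,\theta')=\sum_{y^H}\big(pQ^\pi_\theta(y^H)\mathbf 1-p'Q^\pi_{\theta'}(y^H)\mathbf 1\big)^2$$

has degree at most $2H+2$ in $k=2N+2d$ variables. By Lemma 4.4, it vanishes on $\Delta^2\times\boldsymbol\Theta^2$ only where $|\theta-\theta'|^2=0$. Hence, for some $c_1>0$,

$$W^\pi\ge8c_1|\theta-\theta'|^L,\qquad L=2(16H+16)^{2k+14}.$$

Since $H\ge2k+14$, we have $L<A_3(H)\le1/\beta$ by (5).

For probability vectors $q,q'$ one has $\sum_i\sqrt{q_iq_i'}\le1-\frac18\sum_i(q_i-q_i')^2$. Apply this to successive blocks of $H$ observations, conditionally on the past. With $\Lambda_t(\theta)=\log\|\psi_0Q^\pi_\theta(Y^t)\|$, we obtain for every policy

$$\mathbb E^\pi_\theta\,e^{(\Lambda_t(\theta')-\Lambda_t(\theta))/2}\le\exp\big(-c_1\lfloor t/H\rfloor\,|\theta-\theta'|^L\big). \tag{13}$$

By (4) and Assumption 3.1(i), $\Lambda_t$ is $Ct$-Lipschitz. Let $\tilde\Theta_t$ maximize it, and take a $1/t$-net of $\boldsymbol\Theta$ with at most $Ct^d$ points. If $|\tilde\Theta_t-\theta|>2t^{-\beta}$, then some point $\theta'$ of the net satisfies $|\theta'-\theta|\ge t^{-\beta}$ and $\Lambda_t(\theta')\ge\Lambda_t(\theta)-C$. By (13) and Markov's inequality, this has probability at most

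$$Ct^d\exp\big(-c_1\lfloor t/H\rfloor t^{-\beta L}\big).$$

As $\beta L<1$, it follows that $\mathbb E^\pi_\theta|\tilde\Theta_t-\theta|\le Ct^{-\beta}$. Set $\hat\Theta_t=0$ for $t<\kappa$, and $\hat\Theta_t=\tilde\Theta_{\kappa2^j}$ for $\kappa2^j\le t<\kappa2^{j+1}$. This estimator satisfies the first bound.

For the second, write (2) at $(\hat\Psi_t,\hat\Theta_t)$, and replace the running cost and the observation probabilities by their true values. Since the oscillation of $V_\theta$ is uniformly bounded, under certainty equivalence with any estimator we get

$$\mathbb E^{\hat\pi}_\theta\big[\tilde c(\Psi_t,U_t)+V_{\hat\Theta_t}(\hat\Psi_{t+1})-V_{\hat\Theta_t}(\hat\Psi_t)\,\big|\,Y^t\big]\le\varrho_{\hat\Theta_t}+C\big(\|\Psi_t-\hat\Psi_t\|+|\hat\Theta_t-\theta|\big). \tag{14}$$

First apply (14) with a constant estimator $\theta'$. Averaging over time, and using (3) and (4), gives $\varrho_\theta\le\varrho_{\theta'}+C|\theta-\theta'|$. By symmetry, $\varrho$ is Lipschitz.

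Now sum (14) for the estimator constructed above. The terms in $V$ telescope over each interval on which the estimate is constant. By (3) and (4),

$$R_T(\theta,\hat\pi)\le C(1+\log T)+C\sum_{t<T}\mathbb E_\theta^{\hat\pi}|\hat\Theta_t-\theta|\le CT^{1-\beta}.\qquad\square$$

Our main theorem shows that the Ackermann function cannot be removed.

**Theorem 5.2.** *For every $n\ge1$ there is an affine model with $\boldsymbol\Theta=[-1,1]$, $N=48n+108$ states, six observations, four actions and $|c|\le2$, which satisfies Assumption 3.1 with $\kappa=1$ and $\varepsilon=1/12$, satisfies Assumption 3.2, and has the following properties. Let $T\ge2$ and*

$$\delta_T\triangleq T^{-1/(2\operatorname{Ack}(n))}.$$

(i) *Every policy $\pi$ satisfies, with the convention $0^{-1/2}=\infty$,*

$$\sup_\theta R_T(\theta,\pi)\ge\frac T{32}\min\big\{\delta_T,\ m_T(\pi)^{-1/2}\big\}.$$

(ii) *For every estimator and every selector, the certainty equivalence policy satisfies*

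$$\sup_\theta R_T(\theta,\hat\pi)\ge\frac{T\delta_T}{32},\qquad\sup_\theta\mathbb E^{\hat\pi}_\theta\|\Psi_T-\hat\Psi_T\|\ge\frac{\delta_T}8 .$$

(iii) *There is a policy, not depending on $T$, with $m_T(\pi)\le T^{2/3}$ and $\sup_\theta R_T(\theta,\pi)\le C_0NT^{2/3}$, where $C_0$ is an absolute constant.*

**Proof.** Take the model associated with the program of Lemma 4.1, with $K=1$. Assumption 3.1 was checked in Section 4.2. Assumption 3.2 follows from Lemma 4.3 and Theorem 5.1.

Suppose the two signs are identified with each other. The resulting observation sequence has a law that does not depend on the policy, and it determines $z^1(\Psi_t)$. Also $\bar\xi(\Psi_t)=\theta/4$ for $t\ge1$. By (8), $\mathbb E^\pi_\theta\min_u\tilde c(\Psi_t,u)$ does not depend on $\pi$. Therefore

$$R_T(\theta,\pi)=\sum_{t<T}\mathbb E^\pi_\theta\big[\tilde c(\Psi_t,U_t)-\min_u\tilde c(\Psi_t,u)\big]\ge\frac{|\theta|}4\sum_{t=1}^{T-1}\mathbb P_\theta^\pi(\gamma_t\theta<0). \tag{15}$$

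(i) Put $m=m_T(\pi)$ and $\theta=\min\{\delta_T,m^{-1/2}\}\in(0,1]$. We bound the relative entropy $\mathcal K$ of the law of $Y^T$ under $\theta$ with respect to its law under $-\theta$.

Let $\mathcal B_t$ be the event that the current round contains a forced action at or before time $t$. By (10) and (11), $|\eta_t|\le1/72$ and

$$|\eta_t(\theta)-\eta_t(-\theta)|\le\theta/36 .$$

Outside $\mathcal B_t$, Lemma 4.2 shows that this difference vanishes unless $o_t=0$ and $w_t$ is an accepted word of odd length. It is then at most $\theta^\ell/36$.

The relative entropy between two laws on $\{\pm1\}$ with means $\eta,\eta'$ is at most $(\eta-\eta')^2/(1-\eta'^2)$. Given the past, a sign is observed with probability $1/3$, and the letters have the same probabilities under both parameters. The chain rule gives

$$\mathcal K\le\frac2{36^2}\Big(T\theta^{2\ell}+\theta^2\sum_{t<T}\mathbb P^\pi_\theta\big(\mathcal B_t,\ Y_{t+1}\in\{\pm1\}\big)\Big).$$

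The last sum is the expected number of completed rounds that contain a forced action, so it is at most $m$. We have $m\theta^2\le1$, and $T\theta^{2\ell}\le1$ because $\ell\ge\operatorname{Ack}(n)$. Hence $\mathcal K\le1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Thus, for $t<T$,

$$\mathbb P^\pi_\theta(\gamma_t=-1)+\mathbb P^\pi_{-\theta}(\gamma_t=1)\ge\tfrac12 .$$

By (15), one of $R_T(\pm\theta,\pi)$ is at least $(T-1)\theta/16\ge T\theta/32$.

(ii) The first bound is (i) with $m_T(\hat\pi)=0$. For the second, (7) gives $\bar\xi(\hat\Psi_T)=\hat\Theta_{T-1}/4$. Hence $\|\Psi_T-\hat\Psi_T\|\ge|\hat\Theta_{T-1}-\theta|/4$ when the true parameter is $\theta$. For $\theta=\delta_T$, the total variation bound yields

$$\mathbb E^{\hat\pi}_\theta|\hat\Theta_{T-1}-\theta|+\mathbb E^{\hat\pi}_{-\theta}|\hat\Theta_{T-1}+\theta|\ge2\theta\big(1-\tfrac12\big)=\delta_T,$$

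and the bound follows.

(iii) Object at the times $t_j=2\lfloor j^{3/2}\rfloor$, $j\ge1$. At other times follow (12), taking $o_t=0$ before the first round. At most $T^{2/3}$ of the times $t_j$ precede $T$. By Lemma 4.2 all other actions are greedy, and by (8) and (11) each additional objection adds at most one to the regret.

Let $\zeta_j=Y_{t_j+1}$ if both $Y_{t_j}$ and $Y_{t_j+1}$ are signs, and $\zeta_j=0$ otherwise. An objection at the start of a round gives $\eta_t=\theta/(2N)$, so

$$\mathbb E^\pi_\theta\big[\zeta_j\mid Y^{t_j-1}\big]=\frac{\theta}{18N}.$$

Since $t_{j+1}\ge t_j+2$, the centered variables are martingale differences. Thus $\bar\theta_j=18N(\zeta_1+\dots+\zeta_j)/j$ satisfies $\mathbb E^\pi_\theta|\bar\theta_j-\theta|\le18N/\sqrt j$.

Let $\gamma_t$ be the sign of the latest available $\bar\theta_j$, and let $\gamma_t=1$ if it is zero or none is available. A wrong sign costs $|\theta|/4$, and implies $|\theta|\le|\bar\theta_j-\theta|$. The latest index at time $t$ is of order $t^{2/3}$. The expected loss from $\gamma_t$ is therefore $O(Nt^{-1/3})$, with an absolute constant. Summing in the identity in (15) completes the proof. □

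**Remark 5.1.** By (i), a policy with $T^{o(1)}$ forced actions has no better guaranteed exponent than the bound in (ii). Worst-case regret $O(T^{2/3})$ requires of the order of $T^{2/3}$ forced actions, which matches (iii).

**Remark 5.2.** The Ackermannian growth is caused by the control. If $Q_\theta(y,u)$ does not depend on $u$, the sections of $Z_n$ at fixed $(\theta,\theta')$ are subspaces of $\mathbb R^{2N}$. They stop decreasing as soon as two consecutive ones agree. One may then take $H=2N$, and the proof of Theorem 5.1 works with $1/\beta=2(32N+16)^{4N+4d+14}+1$.

The construction also determines the cost of checking Assumption 3.2. We refer to [19] for the class of problems decidable in Ackermannian time.

**Corollary 5.3.** *For affine models with rational coefficients and strictly positive transition matrices, deciding Assumption 3.2 is Ackermann-complete. Hardness holds with one parameter and four actions.*

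**Proof.** Such models satisfy Assumption 3.1. By Theorem 5.1 and Lemma 4.4, it suffices to check that no $W^\pi$ has a zero in $\Delta^2\times\boldsymbol\Theta^2$ with $\theta\ne\theta'$. Real quantifier elimination does this in time elementary in $H$ and the input size.

For hardness, consider finite automata with nonnegative counters, initially zero, whose transitions increment, decrement or reset a counter. Reachability of a given control state in such a machine is Ackermann-hard [12,19].

Given a machine, form a program with one letter for each transition, and one idle letter acting as the identity. Its coordinates are the constant 1, the guard, the counters and one indicator for each control state. They start from the initial configuration, with guard 1. A transition from $q$ to $q'$ copies the indicator of $q$ to that of $q'$, clears the other indicators, and performs its counter operation over $\mathbb Z$. It sets the guard to the old counter value if the operation is a decrement, and to 1 otherwise. The output is the indicator of the target state.

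Counters stay nonnegative along legal words, so (6) holds. The accepted words are the runs ending at the target, with idle letters inserted. Hence $\ell<\infty$ exactly when the target is reachable. Lemma 4.3 and Theorem 5.1 complete the reduction. □

## 6. Conclusion

For affine models, consistency under every policy gives certainty equivalence a polynomial rate, but the reciprocal of the exponent can be Ackermannian in the number of states. This happens even with $\kappa$, $\varepsilon$ and the numbers of actions and observations fixed, and no choice of estimator prevents it.

The lower bound is a worst case over the parameter, and the worst parameter depends on the horizon. It uses unobserved costs and exact minimization in the Bellman equation. We have not determined what remains of it when the controller may deliberately choose among nearly minimizing actions. The gap between the arguments $N/48$ and $4N$ of the Ackermann function in our two bounds also remains.
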